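# Exactly Normal Inference on Optimal Dynamic Policies via Random Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of an optimal dynamic treatment regime and its structural parameters are non-differentiable at laws with tied treatments, and by a theorem of Hirano and Porter they have no regular estimator there. Softmax smoothing restores asymptotic normality at each fixed law, but it cannot do so uniformly. We show that the obstruction comes from fixing the sample size. For every $n$ we construct an estimator whose error is exactly $\mathcal N(0,1/n)$, in finite samples and under every law in the model. It needs no margin condition, allows machine-learned nuisance functions, and uses $N=O_p(n)$ trajectories. The sample size satisfies $pr(N>tn)=O(t^{-1/2})$, and we prove that a tail of order $o(t^{-1/2})$ rules out regular estimation, whatever the stopping rule. A variant with a pilot study is uniformly asymptotically normal and loses nothing to first order away from ties. The construction is general: in any i.i.d. model, a bounded functional that can be estimated uniformly at rate $n^{-\alpha}$, $\alpha\le 1/2$, has an exactly normal estimator at the same rate.

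## 1 Introduction

Before replacing current practice by a learned treatment policy, a decision maker wants to know how much the best policy could achieve. The natural answer is an estimate with a standard error and a normal confidence interval. That answer should remain reliable when some treatment effects are zero or small, since this is when the decision is hard.

We consider independent trajectories $Z=(S_1,T_1,\dots,S_H,T_H,Y)$ with states $S_t$, treatments $T_t$ in a finite set, and a final outcome $Y$. The targets are the optimal value $V^*=\max_\pi \mathbb E\{Y^{(\pi)}\}$ and the structural parameters $\psi_1,\dots,\psi_H$ of the optimal blip effects. For two periods, Chen, Austern and Syrgkanis [3] showed that replacing each maximum by a softmax gives asymptotically normal estimators, even with ties. Their guarantee requires a margin condition and holds one law at a time. Hirano and Porter [7] explain why no estimator based on $n$ trajectories can make it uniform. At a kink of the target, no root-$n$ estimator has a limit law that is stable under local perturbations.

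We show that this impossibility disappears when the number of trajectories is random, even though it stays of order $n$ in probability. We also find how much randomness is needed.

1. **Exact normality.** There is an estimator of $(\psi_1,\dots,\psi_H,V^*)$ whose error is exactly Gaussian with covariance $I/n$, under every law in the model. Its sample size satisfies $pr(N>tn)=O(t^{-1/2})$ (Theorem 2).
2. **A general equivalence.** For any bounded functional in any i.i.d. model, exactly normal estimation at a given polynomial rate is possible if and only if uniform estimation at that rate is possible (Theorem 1).
3. **A matching lower bound.** The impossibility of regular estimation extends to every stopping rule with $pr(N>tn)=o(t^{-1/2})$ (Theorem 3).
4. **No loss away from ties.** With a pilot study, normality holds asymptotically and uniformly. At laws that are free of ties and satisfy a margin condition, the sample size is to first order the one the softmax estimator needs (Theorem 4).

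These results concern studies in which the analyst can choose how many trajectories to collect or label. Coverage is averaged over the draw of $N$, and $N$ has infinite mean. Theorem 3 shows that neither a fixed sample size nor a bounded expected sample size is compatible with regularity. The procedure also needs a known error bound for the estimator that it is built on.

## 2 Related Literature

Robins [17] introduced G-estimation of optimal regimes and identified the *exceptional laws*, at which treatments are tied with positive probability. Adaptive intervals [10] and the $m$-out-of-$n$ bootstrap [2] accommodate the resulting non-normal limits. Normal limits at fixed laws were obtained by online estimation [13], subagging [18] and softmax smoothing [3]. The softmax approach has since been extended to nonparametric outcome regressions [21] and to average-reward reinforcement learning [12]. All of these use a deterministic sample size, so none is regular at a kink [7, 20].

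Random sample sizes have long been used to obtain guarantees that fixed ones cannot give, such as fixed-width intervals for a mean with unknown variance [19, 5]. Randomly truncating a telescoping series turns a consistent sequence of estimators into an unbiased one [14, 16, 1], and this has been applied to optimal stopping values [22]. We also draw a random level. Those methods correct the mean of the error, whereas regularity requires correcting its whole distribution.

The closest ideas come from Bernoulli factories, which use a coin of unknown bias $p$ to simulate one of bias $f(p)$ [9]. Nacu and Peres [15] and Łatuszyński et al. [11] build factories from approximations that are consistent under subsampling. A Lipschitz $f$ admits a factory with $pr(N>M)=O(M^{-1/2})$ [15], and lighter tails force additional smoothness [15, 8]. We borrow the idea of approximating from below, and our lower bound follows the pattern of those converse results.

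The quantitative factories just cited use a known function of the coin's bias and inequalities that hold for every data set. A semiparametric estimator supplies neither. Our main technical contribution is a recursion that needs only an error bound in probability, together with a moment argument showing that its rare failures cancel exactly. To our knowledge, Theorem 1 and its consequence for regular estimation are new.

## 3 Identification and G-Estimation

Let $S_t$ contain the whole history before treatment $t$. Define

$$Q_H(\tau,s)=\mathbb E(Y\mid T_H=\tau,S_H=s),\qquad Q_t(\tau,s)=\mathbb E\{\max_{\tau'}Q_{t+1}(\tau',S_{t+1})\mid T_t=\tau,S_t=s\}.$$

Under sequential ignorability and positivity, $V^*=\mathbb E\{\max_\tau Q_1(\tau,S_1)\}$. As in [17, 3], the blip effects are linear in known features $\phi_t(\tau,s)\in\mathbb R^d$ with $\phi_t(0,s)=0$:

$$Q_t(\tau,s)=b_t(s)+\psi_t^\top\phi_t(\tau,s). \tag{1}$$

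The baselines $b_t$ are not modelled. Write $\phi_t=\phi_t(T_t,S_t)$, $r_t=\mathbb E(\phi_t\mid S_t)$, $\tilde\phi_t=\phi_t-r_t$ and $\Sigma_t=\mathbb E(\tilde\phi_t\tilde\phi_t^\top)$. The regret of the observed treatment under a parameter $w$ is

$$\Delta_t(w)=\max_\tau w^\top\phi_t(\tau,S_t)-w^\top\phi_t .$$

Backward induction and the tower law give

$$Q_t(T_t,S_t)=\mathbb E\Big\{Y+\sum_{u>t}\Delta_u(\psi_u)\,\Big|\,S_t,T_t\Big\},\qquad V^*=\mathbb E\Big\{Y+\sum_t\Delta_t(\psi_t)\Big\}. \tag{2}$$

**Assumption 1.** The model $\mathcal P$ is a set of laws satisfying (1), and there is a constant $B$ with the following properties.

(i) Under every $P\in\mathcal P$, $|Y|\le B$, $\|\phi_t(\tau,s)\|\le B$ and $\Sigma_t\succeq B^{-1}I$.

(ii) There are learners that map $n$ trajectories to functions $\hat r_t,\hat b_t$ bounded by $B$, such that, uniformly over $\mathcal P$,

$$\|\hat r_t-r_t\|_2=o_p(1),\qquad \|\hat r_t-r_t\|_2\,\|\hat b_t-b_t\|_2=O_p(n^{-1/2}).$$

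Part (ii) holds in every sequentially randomized trial, with $\hat r_t=r_t$ and $\hat b_t=0$. In an observational study it holds if both functions are learned uniformly at the usual rate $n^{-1/4}$. Nothing is assumed about ties or near-ties.

Split $n$ trajectories into two halves, and evaluate on each half the nuisance estimates trained on the other [4]. The G-estimator solves, for $t=H,\dots,1$, the linear equation

$$\mathbb P_n\Big[(\phi_t-\hat r_t)\Big\{Y+\sum_{u>t}\Delta_u(\hat\psi_u)-\hat\psi_t^\top\phi_t-\hat b_t\Big\}\Big]=0, \tag{3}$$

with $\hat\psi_t=0$ if the equation is singular. It then sets $\hat V=\mathbb P_n\{Y+\sum_t\Delta_t(\hat\psi_t)\}$. No smoothing is applied.

**Lemma 1 (Uniform Rate).** *Under Assumption 1, the vector $(\psi_1,\dots,\psi_H,V^*)$ is bounded over $\mathcal P$, and the G-estimator has error $O_p(n^{-1/2})$ uniformly over $\mathcal P$.*

## 4 Challenges in Uniform Inference

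The difficulty appears in a very small example. Take two periods and no covariates. Let $T_1,T_2$ be independent fair coins in $\{0,1\}$, and let $Y\in\{-1,1\}$ satisfy

$$\mathbb E_h(Y\mid T_1,T_2)=h\,T_1T_2,\qquad |h|\le 1/2. \tag{4}$$

Call this law $P_h$. Assumption 1 holds with features $\tau$ in the first period and $\tau T_1$ in the second. Here $\psi_2=h$ and $\psi_1=V^*=h_+$, where $h_+=\max(h,0)$.

Suppose an estimator is asymptotically linear at $h=0$, as the softmax estimator is. By Le Cam's third lemma, its rescaled limit under $h=x/\sqrt n$ has a mean that is linear in $x$. The rescaled target is $x_+$. The asymptotic bias is therefore unbounded in $x$, and the worst-case coverage of the Wald interval tends to zero.

A crude remedy is to add independent $\mathcal N(0,\sigma^2)$ noise to an estimator with error of order $s$. The result is within $O(s/\sigma)$ of normal in total variation. This distance vanishes only if $\sigma/s\to\infty$, which gives up the root-$n$ rate. We will keep $\sigma/s$ bounded, and remove the remaining discrepancy by occasionally collecting more data.

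## 5 Approximating a Gaussian from Below

Let $\mathcal P$ now be any model and $f:\mathcal P\to\mathbb R^p$ any functional. We want an output with density $q_P$, the density of $\mathcal N(f(P),\sigma^2I_p)$.

A Gaussian density with a slightly wrong center does not fit under $q_P$. It does fit after we reduce its variance and its mass slightly. Better estimates of the center require smaller reductions, which suggests filling $q_P$ in layers. For $j\ge0$ let

$$\delta_j=4^{-j-1},\qquad c_j=(1-\delta_j)^2,\qquad c_{-1}=0 .$$

Suppose we have sample sizes with $n_j\ge16\,n_{j-1}$, and estimators $\tilde f_j$ based on $n_j$ observations, such that

$$\sup_{P\in\mathcal P}\ \mathbb E_P\exp\Big\{\frac{16p\,\|\tilde f_j-f(P)\|^2}{\sigma^2\delta_j^2}\Big\}\le2 . \tag{5}$$

Let $g_j$ be $c_j$ times the density of $\mathcal N\big(\tilde f_j,\ \sigma^2(1-\delta_j/p)I_p\big)$.

The differences $g_j-g_{j-1}$ telescope to $q_P$. We cannot sample from them, because they have negative parts whenever an estimator makes a large error. Simply discarding the negative parts would destroy exactness. We therefore keep an unbiased record of the mass that earlier layers actually placed, and let each new layer add mass only where that record falls short.

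For a sample of size $n_j$, define functions $\bar\ell_j,\kappa_j,\ell_j$ on $\mathbb R^p$ recursively. Set $\bar\ell_0=0$. For $j\ge1$, compute $\ell_{j-1}$ on each of 16 disjoint blocks of size $n_{j-1}$, and let $\bar\ell_j$ be the average. Then set

$$\kappa_j=\frac{(g_j-\bar\ell_j)_+}{\int(g_j-\bar\ell_j)_+},\qquad \ell_j=\bar\ell_j+(c_j-c_{j-1})\,\kappa_j . \tag{6}$$

By induction, $\int\bar\ell_j=c_{j-1}$ and $\int\ell_j=c_j$. The denominator in (6) is thus at least $c_j-c_{j-1}>0$. So $\kappa_j$ is a probability density, and for every data set

$$\bar\ell_j\le\ell_j\le\max(\bar\ell_j,g_j). \tag{7}$$

## 6 Estimation Procedure and Main Theorems

**Step 1.** Independently of the data, draw a level $J$ with $pr(J=j)=c_j-c_{j-1}$. Collect $N=n_J$ observations.

**Step 2.** Compute the density $\kappa_J$ by the recursion (6).

**Step 3.** Report one draw $\check f$ from $\kappa_J$.

For converse statements we allow a wider class. A *procedure* consists of an almost surely finite stopping time $N$ and an output computed from the first $N$ observations. Both may use independent auxiliary randomness. A procedure is *exactly normal with scale $\sigma$* if its output has law $\mathcal N(f(P),\sigma^2I_p)$ under every $P\in\mathcal P$.

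**Theorem 1 (Estimation Is Equivalent to Exactly Normal Estimation).** *Let $\mathcal P$ be any set of laws, let $f:\mathcal P\to\mathbb R^p$ satisfy $\|f\|\le A$, and let $0<\alpha\le1/2$.*

*(a) Suppose that for every $n$ some estimator $\hat f_n$ based on $n$ observations satisfies*

$$\sup_{P\in\mathcal P}pr_P\{\|\hat f_n-f(P)\|>An^{-\alpha}\}\le 1/4. \tag{8}$$

*Then for every $0<\sigma\le A$ one can choose $n_j$ and $\tilde f_j$ so that Steps 1–3 are exactly normal with scale $\sigma$. Moreover, for a universal constant $C$,*

$$pr(N>M)\le C\sqrt p\ \frac{AM^{-\alpha}}{\sigma}\qquad\text{for all }M\ge1. \tag{9}$$

*(b) Conversely, suppose that for some constant $K$ and all small $\sigma$ there is an exactly normal procedure with $\sup_Ppr_P(N>M)\le KM^{-\alpha}/\sigma$ for all $M$. Then (8) holds, possibly with a larger $A$.*

*(c) There is, for every $\sigma>0$, an exactly normal procedure with $\sup_Ppr_P(N>M)\to0$ as $M\to\infty$ if and only if $f$ has a uniformly consistent estimator.*

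Together with Lemma 1, this gives our main result on optimal regimes.

**Theorem 2 (Main Theorem).** *Under Assumption 1 there is a constant $C_{\mathcal P}$ with the following property. For every $n\ge1$ there are a sample size $N$, independent of the data, and an estimator based on $N$ trajectories such that, for every $P\in\mathcal P$,*

$$\sqrt n\,\big(\check\psi_1-\psi_1,\dots,\check\psi_H-\psi_H,\ \check V-V^*\big)\sim\mathcal N(0,I_{Hd+1}),$$

*and $pr(N>tn)\le C_{\mathcal P}\,t^{-1/2}$ for all $t>0$.*

In particular, $[\check V\pm n^{-1/2}z_{1-\gamma/2}]$ covers $V^*$ with probability exactly $1-\gamma$, for every $\gamma$, $n$ and $P$. Here $z_u$ is the $u$-quantile of the standard normal law. The estimator is regular, unbiased and median-unbiased at exceptional laws. Each of these three properties is ruled out at a kink when the sample size is deterministic [7].

**Remark 1 (No blip model).** Suppose only that $Y$ is bounded and that some bounded learner satisfies $\mathbb E_{S_1}\max_\tau|\hat Q_1-Q_1|(\tau,S_1)=O_p(n^{-\alpha})$ uniformly, for some $0<\alpha\le1/2$. The average of $\max_\tau\hat Q_1(\tau,S_1)$ over held-out data then satisfies (8). Theorem 1 gives an exactly normal estimator of $V^*$ with standard error $n^{-\alpha}$ from $O_p(n)$ trajectories, however small $\alpha$ is. Likewise, a Hölder regression function at a point has an exactly normal estimator at the minimax rate, with no undersmoothing.

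## 7 Optimality of the Sample Size

The tail in Theorem 2 cannot be improved, even if the sample size depends on the data.

**Theorem 3 (Lower Bound).** *Consider the family (4), with target $\psi_1=V^*=h_+$.*

*(a) There is a universal $c>0$ such that every exactly normal procedure with scale $\sigma$ satisfies*

$$\limsup_{M\to\infty}\ \sqrt M\sup_{|h|\le1/2}pr_h(N>M)\ \ge\ c/\sigma .$$

*(b) Let $(N_n,\check V_n)$ be a sequence of procedures that is regular at $h=0$. That is, for every $x$, the law of $\sqrt n(\check V_n-V^*)$ under $h=x/\sqrt n$ converges to a probability law that does not depend on $x$. Then*

$$\limsup_{t\to\infty}\ \sqrt t\ \limsup_{n\to\infty}\ \sup_{|x|\le1}pr_{x/\sqrt n}(N_n>tn)\ >\ 0 .$$

With $N_n=n$, part (b) recovers the classical impossibility for this family. More generally, a regular procedure can keep every moment of $N_n/n$ of order below $1/2$ bounded, and no moment of order above $1/2$. The proof also covers adaptive treatment assignment, and it shows that the exponent in (9) is optimal for every $\alpha$ (Remark 2).

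## 8 No First-Order Loss Away from Ties

Theorem 2 pays for the worst case under every law. If asymptotic normality is enough, a pilot study confines that cost to laws with many near-ties.

Let $\Gamma$ be the minimum over $t$ of the difference between the largest and second largest of the blips $\psi_t^\top\phi_t(\tau,S_t)$. Let $\phi_t^*$ be the feature of an optimal treatment, with ties broken by a fixed rule. Define

$$\varepsilon_t=Y+\sum_{u>t}\Delta_u(\psi_u)-Q_t(T_t,S_t),\qquad \rho_t=\Sigma_t^{-1}\Big[\tilde\phi_t\varepsilon_t+\sum_{u>t}\mathbb E\{\tilde\phi_t(\phi_u^*-\phi_u)^\top\}\rho_u\Big],$$

$$\rho_V=Y+\sum_t\Delta_t(\psi_t)-V^*+\sum_t\mathbb E(\phi_t^*-\phi_t)^\top\rho_t,\qquad v(P)=\mathbb E(\rho_V^2).$$

For two periods and no ties, $v(P)$ is the asymptotic variance of the softmax estimator in [3]. Under Assumption 1 these influence functions are uniformly bounded, so $v(P)\le B'$ for some constant $B'$.

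The *pilot procedure* computes the G-estimator on $m=\lceil\sqrt n\rceil$ trajectories. It forms the plug-in estimate $\hat v$ of $v(P)$, clipped to $[1/B,B']$. It also computes the fraction $\hat\omega$ of pilot trajectories whose estimated gap $\hat\Gamma$ is at most $2n^{-1/8}$.

- If $\hat\omega\le1/\log n$, it reports the G-estimate of $V^*$ from $\lceil\hat vn\rceil$ new trajectories.
- Otherwise, it reports the estimate of Theorem 2 from new trajectories.

**Theorem 4.** *Suppose Assumption 1 holds and $v(P)\ge1/B$ on $\mathcal P$. Suppose also that $\|\hat b_t-b_t\|_2=o_p(1)$ and $\|\hat r_t-r_t\|_2\|\hat b_t-b_t\|_2=o_p(n^{-1/2})$, uniformly over $\mathcal P$. Then the output $\check V$ and total sample size $N$ of the pilot procedure satisfy*

$$\sup_{P\in\mathcal P}\sup_z\big|pr_P\{\sqrt n(\check V-V^*)\le z\}-\Phi(z)\big|\to0,\qquad \sup_{P\in\mathcal P}pr_P(N>tn)\le C'_{\mathcal P}\,t^{-1/2}.$$

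*If $pr_P(\Gamma\le x)=O(x^\eta)$ as $x\downarrow0$ for some $\eta>0$, then $N/n\to v(P)$ in probability under $P$.*

The margin condition now affects only the cost of the study. The validity of the interval does not depend on it.

# Appendix

## A Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_k$ for the $L_k$ norm, $\mathbb P_n$ for the empirical mean, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes universal constants that may change between lines. An $o_p$ or $O_p$ statement holds uniformly over $\mathcal P$ if it holds along every sequence of laws in $\mathcal P$.

## B Main Domination Lemma: The Layers Never Overshoot

**Lemma 2 (Domination).** *Under (5), $\mathbb E_P\{\ell_j(y)\}\le q_P(y)$ for all $P\in\mathcal P$, $j\ge0$ and $y\in\mathbb R^p$.*

*Proof.* Fix $P$ and $y$, and write $q=q_P(y)$ and $f=f(P)$.

*A single layer.* For $0<\nu<1$ and $w\in\mathbb R^p$, maximizing a concave quadratic gives

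$$\sup_z\Big\{\frac{\|z\|^2}2-\frac{\|z-w\|^2}{2\nu}\Big\}=\frac{\|w\|^2}{2(1-\nu)}.$$

Take $\nu=1-\delta_j/p$ and $w=(\tilde f_j-f)/\sigma$, and note that $\nu^{p/2}\ge1-\delta_j$. Let $X_j$ be the exponent in (5), so that $\|w\|^2/\{2(1-\nu)\}=\delta_jX_j/32$. Then

$$\frac{g_j(y)}q\le(1-\delta_j)\,e^{\delta_jX_j/32}\le1-\delta_j+W_j,\qquad W_j:=e^{\delta_jX_j/32}-1. \tag{10}$$

By convexity, $W_j\le(\delta_j/8)(e^{X_j/4}-1)$. Since $(u-1)^4\le u^4-1$ for $u\ge1$, condition (5) gives

$$\|W_j\|_4\le\delta_j/8. \tag{11}$$

*The recursion.* Define the excess $e_j=\{\ell_j(y)/q-(1-\delta_j)\}_+$. We prove by induction that

$$\|e_j\|_2\le\delta_j/4,\qquad\|e_j\|_4\le\delta_j/2. \tag{12}$$

Since $\ell_0=g_0$, we have $e_0\le W_0$, so (11) settles the case $j=0$.

Let $j\ge1$, and let $\bar e$ be the average of the 16 independent copies of $e_{j-1}$ computed on the blocks. As $\delta_{j-1}=4\delta_j$, we have $\bar\ell_j(y)/q\le1-4\delta_j+\bar e$. Combining this with (7) and (10),

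$$e_j\le W_j+(\bar e-3\delta_j)_+ .$$

The induction hypothesis reads $\|e_{j-1}\|_2\le\delta_j$ and $\|e_{j-1}\|_4\le2\delta_j$. In particular $\mathbb E\bar e\le\delta_j$. With $D=\bar e-\mathbb E\bar e$, we obtain

$$e_j\le W_j+(D-2\delta_j)_+ . \tag{13}$$

Let $\mu_2,\mu_4$ be the central moments of $e_{j-1}$. Then $\mu_2\le\delta_j^2$. Because $e_{j-1}\ge0$, also $\mu_4\le\mathbb Ee_{j-1}^4+(\mathbb Ee_{j-1})^4\le17\delta_j^4$. Hence

$$\mathbb ED^4=\frac{\mu_4+45\mu_2^2}{16^3}\le\frac{62}{4096}\,\delta_j^4\le\frac{\delta_j^4}{64}.$$

From (11) and (13),

$$\|e_j\|_4\le\delta_j/8+\delta_j/\sqrt8\le\delta_j/2.$$

For the second moment we use the threshold in (13). The inequality $(x-2\delta_j)_+\le x^2/(8\delta_j)$ gives

$$\|e_j\|_2\le\frac{\delta_j}8+\frac{(\mathbb ED^4)^{1/2}}{8\delta_j}\le\frac{\delta_j}8+\frac{\delta_j}{64}\le\frac{\delta_j}4 .$$

This proves (12). Finally, $\mathbb E\{\ell_j(y)\}/q\le1-\delta_j+\mathbb Ee_j\le1$. $\square$

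**Lemma 3 (Exactness).** *Under (5), Steps 1–3 are exactly normal with scale $\sigma$.*

*Proof.* Each block is an i.i.d. sample of size $n_{j-1}$, so $\mathbb E\bar\ell_j=\mathbb E\ell_{j-1}$ for $j\ge1$. Since $J$ is independent of the data, the output has density

$$\sum_{j\ge0}(c_j-c_{j-1})\,\mathbb E\kappa_j(y)=\sum_{j\ge0}\{\mathbb E\ell_j(y)-\mathbb E\bar\ell_j(y)\}=\lim_{j\to\infty}\mathbb E\ell_j(y).$$

By Lemma 2 this is at most $q_P(y)$. Both functions integrate to one, so they agree almost everywhere. $\square$

## C Proof of Theorem 1

We first strengthen (8) to a sub-Gaussian bound. The argument combines median-of-means with the intersection device of [6].

**Lemma 4 (Sub-Gaussian Error).** *Suppose $\|f\|\le A$ and (8) holds. There is a universal $C_0\ge1$ such that, for every $n$, some estimator $\tilde f$ based on $n$ observations satisfies*

$$\sup_{P\in\mathcal P}\mathbb E_P\exp\big\{\|\tilde f-f(P)\|^2/(C_0An^{-\alpha})^2\big\}\le2 .$$

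*Proof.* For $k\ge1$ let $a_k=A(2k/n)^\alpha$. For $k\le n$, form $k$ disjoint blocks of size $\lfloor n/k\rfloor\ge n/(2k)$, and apply the estimator of (8) to each. Let $F_k$ be the compact set of points that are within $a_k$ of more than half of these $k$ estimates.

Any two majorities intersect, so $F_k$ has diameter at most $2a_k$. By Hoeffding's inequality, $pr\{f(P)\notin F_k\}\le e^{-k/8}$.

Let $\hat k$ be the smallest $k\in\{1,\dots,n+1\}$ for which $\{\|y\|\le A\}\cap\bigcap_{l=k}^nF_l$ is non-empty. Let $\tilde f$ be the lexicographically smallest point of that set. If $k\le n$ and $f(P)\in F_l$ for all $l\ge k$, then $\hat k\le k$, and both $\tilde f$ and $f(P)$ lie in $F_k$. Therefore

$$pr\{\|\tilde f-f(P)\|>2a_k\}\le\sum_{l\ge k}e^{-l/8}\le9e^{-k/8}.$$

This also holds for $k>n$, where $2a_k\ge2A$. Since $\alpha\le1/2$, we have $(2a_k)^2\le8kA^2n^{-2\alpha}$. Thus $\|\tilde f-f(P)\|^2/(An^{-\alpha})^2$ has an exponential tail with universal constants, and the claim follows. $\square$

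*Proof of (a).* Let $R=16C_0\sqrt p\,A/\sigma\ge1$. Define

$$n_0=\lceil R^{1/\alpha}\rceil,\qquad n_j=\lceil4^{1/\alpha}n_{j-1}\rceil .$$

Then $n_j\ge16n_{j-1}$ and $n_j^\alpha\ge4^jR$. The latter gives $C_0An_j^{-\alpha}\le\sigma\delta_j/(4\sqrt p)$. So the estimators of Lemma 4 satisfy (5), and Lemma 3 gives exact normality.

For the tail, $n_j+1\le4^{1/\alpha}(n_{j-1}+1)$ implies $n_j\le3(4^jR)^{1/\alpha}$. Given $M$, let $j$ be the first index with $n_j>M$. Then

$$pr(N>M)=1-c_{j-1}\le2\cdot4^{-j}\le2\cdot3^\alpha R\,n_j^{-\alpha}\le4RM^{-\alpha},$$

which is (9).

*Proof of (b).* Given a large $n$, run the procedure with $\sigma=8Kn^{-\alpha}$, and output zero if it asks for more than $n$ observations. That happens with probability at most $1/8$. By Markov's inequality, the Gaussian error exceeds $\sqrt{8p}\,\sigma$ with probability at most $1/8$. For the finitely many remaining $n$, output zero and enlarge $A$.

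*Proof of (c).* Project a uniformly consistent estimator onto the ball of radius $A$. Its error is then bounded, so the left side of (5) tends to one as the sample size grows with $j$ fixed. We can therefore choose $n_j\ge16n_{j-1}$ satisfying (5), and Lemma 3 applies. The law of $N$ does not depend on $P$, so its tail vanishes uniformly.

Conversely, for each $\sigma$ choose $M(\sigma)$ with $\sup_Ppr_P\{N>M(\sigma)\}\le\sigma$. Let $\sigma_n\to0$ slowly enough that $M(\sigma_n)\le n$ for large $n$. The truncated procedure from (b), with scale $\sigma_n$, is uniformly consistent. $\square$

## D Proof of the Main Theorem

### D.1 Proof of Lemma 1

We have $|V^*|\le B$. Also $\psi_t^\top\Sigma_t\psi_t=\mathbb E[\operatorname{var}\{Q_t(T_t,S_t)\mid S_t\}]\le B^2$, so $\|\psi_t\|\le B^{3/2}$.

The residual $\varepsilon_t$ of Section 8 is bounded, and by (2) it has mean zero given $(S_t,T_t)$. Write $\hat\Sigma_t=\mathbb P_n\{(\phi_t-\hat r_t)\phi_t^\top\}$. Equation (3) is equivalent to

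$$\hat\Sigma_t(\hat\psi_t-\psi_t)=\mathbb P_n\{(\phi_t-\hat r_t)(\varepsilon_t+b_t-\hat b_t)\}+\sum_{u>t}\mathbb P_n\big[(\phi_t-\hat r_t)\{\Delta_u(\hat\psi_u)-\Delta_u(\psi_u)\}\big]. \tag{14}$$

Consider one half of the sample, conditionally on the other. The summands in $\hat\Sigma_t$ are i.i.d. and bounded, with mean within $B\|\hat r_t-r_t\|_2$ of $\Sigma_t$. Hence $\hat\Sigma_t=\Sigma_t+o_p(1)$.

The summands in the first term on the right of (14) are also i.i.d. and bounded. Their mean is $\mathbb E\{(r_t-\hat r_t)(b_t-\hat b_t)\}$. By the Cauchy–Schwarz and Chebyshev inequalities, that term is $O_p(n^{-1/2})$.

Each $\Delta_u$ is $2B$-Lipschitz, so the last term has norm at most $4B^2\sum_{u>t}\|\hat\psi_u-\psi_u\|$. Backward induction gives $\hat\psi_t-\psi_t=O_p(n^{-1/2})$ for all $t$. Finally,

$$\hat V-V^*=\mathbb P_n\Big\{Y+\sum_t\Delta_t(\psi_t)-V^*\Big\}+\sum_t\mathbb P_n\{\Delta_t(\hat\psi_t)-\Delta_t(\psi_t)\}=O_p(n^{-1/2}). \tag{15}$$

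All of these bounds are uniform over $\mathcal P$. $\square$

### D.2 Proof of Theorem 2

Let $f=(\psi_1,\dots,\psi_H,V^*)$. By Lemma 1 there are $A\ge1$ and $n_*$ such that $\|f\|\le A$ and the G-estimator satisfies (8) with $\alpha=1/2$ for $n\ge n_*$. For $n<n_*$ use the estimator zero, and replace $A$ by $A\sqrt{n_*}$. Now apply Theorem 1(a) with $\sigma=n^{-1/2}$ and $M=tn$. The tail bound for $t<1$ is trivial once $C_{\mathcal P}\ge1$. $\square$

## E Proof of Theorem 3

The family (4) satisfies $dP_h=(1+h\xi)\,dP_0$ with $\xi=YT_1T_2\in[-1,1]$. The next lemma shows that a light-tailed sample size prevents expectations from having a kink in $h$.

**Lemma 5 (Second Differences).** *Consider a procedure with output $X\in[0,1]$. Let $n\ge4$ and $k\ge0$ be integers. Put $h=2^{-k-1}n^{-1/2}$ and $G(M)=\sup_{|u|\le n^{-1/2}}pr_u(N>M)$. Then*

$$|\mathbb E_hX+\mathbb E_{-h}X-2\mathbb E_0X|\le C\,4^{-k}\Big\{1+\sum_{i=0}^k4^i\,G(4^in)\Big\}.$$

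*Proof.* Let $M_i=4^in$. Split $X$ into $X_0=X\mathbf 1\{N\le M_0\}$, the terms $X_i=X\mathbf 1\{M_{i-1}<N\le M_i\}$ for $1\le i\le k$, and the remainder $X\mathbf 1\{N>M_k\}$. The remainder contributes at most $2G(M_k)$ to the second difference.

Fix $i\le k$, and write $M=M_i$ and $u=M^{-1/2}$. Then $2h\le u\le n^{-1/2}\le1/2$. The variable $X_i$ depends only on the first $M$ observations and the auxiliary randomness. Hence

$$\mathbb E_wX_i=\mathbb E_0(X_iL_w),\qquad L_w=\prod_{l\le M}(1+w\xi_l).$$

Let $S=\sum_{l\le M}\xi_l$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, we have $e^{wS-1}\le L_w\le e^{wS}$ for $|w|\le u$. On the same range,

$$|\partial_w\log L_w|\le|S|+2\sqrt M,\qquad|\partial_w^2\log L_w|\le4M.$$

So for $|w|\le u/2$,

$$|\partial_w^2L_w|\le M\,e^{u|S|/2}\{(u|S|+2)^2+4\}\le CMe^{u|S|}\le CM(L_u+L_{-u}).$$

Multiply by $X_i\ge0$ and take expectations under $P_0$. The second difference of $w\mapsto\mathbb E_wX_i$ is then at most $Ch^2M_i(\mathbb E_uX_i+\mathbb E_{-u}X_i)$ in absolute value. Here $h^2M_i=4^{i-k-1}$. Moreover, $\mathbb E_{\pm u}X_i$ is at most $G(M_{i-1})$ for $i\ge1$, and at most one for $i=0$. Summing over $i$ completes the proof. $\square$

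*Proof of (a).* Let $\check V$ be the output and take $X=\Phi(\check V/\sigma)$. Then $\mathbb E_hX=\Phi\{h_+/(\sigma\sqrt2)\}$, whose second difference is $\{1+o(1)\}\,h/(2\sigma\sqrt\pi)$ as $h\downarrow0$.

Let $\Lambda$ be the limit superior in the statement, and suppose that it is finite. Apply Lemma 5 with $n=4$ and let $k\to\infty$. Since $4^iG(4^{i+1})\le2^{i-1}\{\Lambda+o(1)\}$, the bound in the lemma is at most $Ch\{\Lambda+o(1)\}$. Therefore $\Lambda\ge c/\sigma$.

*Proof of (b).* Let $\mathcal L$ be the limit law, and put $\bar G(t)=\limsup_n\sup_{|x|\le1}pr_{x/\sqrt n}(N_n>tn)$. Take $X=\Phi(\sqrt n\,\check V_n)$. By regularity,

$$\mathbb E_{x/\sqrt n}X\to\int\Phi(z+x_+)\,d\mathcal L(z).$$

Fix $k$, put $x=2^{-k-1}$, and let $n\to\infty$ in Lemma 5. This gives

$$\int\{\Phi(z+x)-\Phi(z)\}\,d\mathcal L(z)\le C\,4^{-k}\Big\{1+\sum_{i=0}^k4^i\,\bar G(4^i)\Big\}.$$

As $k\to\infty$, the left side is $\{1+o(1)\}\,x\int\Phi'\,d\mathcal L$, and this integral is positive. If $\bar G(t)=o(t^{-1/2})$, the right side is $o(x)$, a contradiction. $\square$

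**Remark 2.** Lemma 5 uses only pointwise bounds on $L_w$. The likelihood ratio keeps the same form when treatments are assigned adaptively, so Theorem 3 covers such designs.

The target $|h|^{2\alpha}$ satisfies (8) in the family (4), because it is $2\alpha$-Hölder in a root-$n$ estimable parameter. For this target, the second difference in the proof of (a) has order $h^{2\alpha}/\sigma$. The same argument gives $\limsup_MM^\alpha\sup_hpr_h(N>M)\ge c/\sigma$, which matches (9).

## F Proof of Theorem 4

The total sample size is at most $m+B'n+1$ plus the sample size of Theorem 2. This gives the tail bound.

Let $a=n^{-1/8}$, and take any sequence of laws $P_n\in\mathcal P$. By Lemma 1, the pilot errors are $O_p(n^{-1/4})=o_p(a)$. Also $|\hat\Gamma-\Gamma|\le2B\max_t\|\hat\psi_t-\psi_t\|$. So, with probability tending to one,

$$\mathbb P_m\mathbf 1\{\Gamma\le a\}\le\hat\omega\le\mathbb P_m\mathbf 1\{\Gamma\le3a\}. \tag{16}$$

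Both empirical frequencies are within $O_p(n^{-1/4})$ of their means.

Given the pilot, the second branch is exactly normal. It remains to treat the first branch. By passing to subsequences, it is enough to consider two cases.

*Case 1: $P_n(\Gamma\le a)\ge2/\log n$ for all $n$.* By (16), the first branch is taken with probability tending to zero.

*Case 2: $P_n(\Gamma\le a)\to0$.* Consider the G-estimator on $k$ trajectories, for any deterministic sequence $k=k_n\ge m$. With probability tending to one, $2B\max_t\|\hat\psi_t-\psi_t\|\le a$. On that event, the estimated and true optimal treatments agree on every trajectory with $\Gamma>a$. For such trajectories,

$$\Delta_u(\hat\psi_u)-\Delta_u(\psi_u)=(\phi_u^*-\phi_u)^\top(\hat\psi_u-\psi_u).$$

The other trajectories form an $o_p(1)$ fraction of the sample, and on them the two sides differ by at most $4B\|\hat\psi_u-\psi_u\|$. Substituting the linear expression in (14) and (15) therefore costs $o_p(k^{-1/2})$.

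The first term on the right of (14) equals $\mathbb P_k(\tilde\phi_t\varepsilon_t)+o_p(k^{-1/2})$. Indeed, given the training half, each summand of the difference has mean $o_p(k^{-1/2})$ and second moment $o_p(1)$. The empirical coefficient matrices in (14) and (15) are within $o_p(1)$ of their population versions. Backward induction now gives

$$\hat\psi_t-\psi_t=\mathbb P_k\rho_t+o_p(k^{-1/2}),\qquad \hat V-V^*=\mathbb P_k\rho_V+o_p(k^{-1/2}).$$

The variables $\rho_V$ are centered and uniformly bounded, with variance at least $1/B$. By the Lindeberg theorem,

$$\{k/v(P_n)\}^{1/2}(\hat V-V^*)\Rightarrow\mathcal N(0,1). \tag{17}$$

On the pilot sample, the parameter, matrix and nuisance estimates are consistent. The estimated optimal treatments are correct outside an $o_p(1)$ fraction of trajectories. Hence the plug-in version of $\rho_V$ is within $o_p(1)$ of $\rho_V$ in empirical $L_2$ norm, and $\hat v-v(P_n)=o_p(1)$.

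The main sample is independent of the pilot, and (17) holds along every sequence $k_n\in[n/B,\,B'n+1]$. We may therefore condition on the pilot and take $k=\lceil\hat vn\rceil$. Since $k/\{nv(P_n)\}\to1$ in probability, the conditional law of $\sqrt n(\check V-V^*)$ in the first branch converges to $\mathcal N(0,1)$ in probability.

In both cases $\sqrt n(\check V-V^*)\Rightarrow\mathcal N(0,1)$. The sequence $P_n$ was arbitrary and $\Phi$ is continuous, so the convergence is uniform in $P$ and $z$.

Finally, fix $P$ with $pr_P(\Gamma\le x)=O(x^\eta)$. By (16), $\hat\omega=O_p(n^{-\eta/8}+n^{-1/4})$, so the first branch is taken with probability tending to one. Case 2 gives $\hat v\to v(P)$, and hence $N/n\to v(P)$ in probability. $\square$
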